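# Asynchronous IEQ-PDMM with Outdated Thresholds: Divergence for Every Averaging Constant, and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inequality-constraint primal-dual method of multipliers (IEQ-PDMM), a node compares each incoming message with a threshold obtained from its own local minimisation. The existing asynchronous analysis takes both quantities to be up to date, so that a node has to minimise for the messages it receives while inactive. We ask whether one minimisation per activation is enough. An inactive receiver can either use the threshold it computed last, or buffer the message until it becomes active. We show that both schemes converge for uniformly convex costs when the comparisons are fixed at their outcomes at the solution. Nevertheless, for every step size and every averaging constant, each of them diverges exponentially, with probability one, on a strongly convex quadratic program with a single inequality constraint. The first scheme fails even on reliable links, and the second at every positive loss rate. We then show that letting a node transmit *before* it minimises restores almost sure convergence on lossy networks, without extra messages, memory or minimisations.

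## I. Introduction

Distributed optimisation algorithms for ad-hoc networks have to work without a common clock and without reliable links. The primal-dual method of multipliers (PDMM) [2], [3] suits this setting. An active node solves a local problem and sends the result to its neighbours, who only have to store it.

Heusdens and Zhang [1] extended PDMM to the problem

$$
\begin{array}{ll}\text{minimise} & \sum_{i\in\mathcal V} f_i(x_i)\\ \text{subject to} & A_{ij}x_i+A_{ji}x_j\preceq b_{ij},\quad (i,j)\in\mathcal E,\end{array}\tag{1}
$$

in which any subset of the rows may be equalities. On an inequality row their algorithm, IEQ-PDMM, replaces the assignment $z_{j|i}\leftarrow y_{i|j}$ by

$$
z_{j|i}\leftarrow\max(y_{i|j},-y_{j|i}).
$$

The receiver $j$ now needs its own variable $y_{j|i}$, which is the outcome of a minimisation.

The convergence result [1, Proposition 2] evaluates $y_{j|i}$ at the current iterate. The asynchronous pseudo-code [1, Algorithm 2], however, computes the $y$ variables at active nodes only, so a literal implementation uses an old value whenever $j$ is inactive. The two readings agree for equality constraints, the only kind in the asynchronous experiment of [1]. This paper determines what happens when they differ.

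### A. Related work

Random block updates of averaged operators were analysed in [5]–[7]. This theory underlies the results for lossy PDMM [8], relaxed ADMM [9], IEQ-PDMM [1] and its conic extension [4]. In [8] and [9] the edge constraints are equalities, so receivers need no threshold. The randomised method of [10] exchanges messages only between nodes that are both active. ARock [11] tolerates outdated data with a problem-independent relaxation constant, but it assumes bounded delays that do not depend on the block being updated. Neither assumption holds here.

For ADMM, inequality constraints are handled in [12] by a correction step. Direct three-block ADMM can diverge [13]. Xu and Wang [14] showed that it can fail even when the third block is a slack variable, and that no problem-independent reduction of the multiplier step prevents this. That is the closest negative result we know of. It concerns a different, deterministic iteration.

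Our proofs use three classical ideas: switching between stable systems can cause instability [15], slow random recursions follow an averaged differential equation [16], and order-preserving maps that commute with the addition of constants are nonexpansive [17]. The weighted supermartingales are adapted from [1], [5]–[8].

### B. Main contribution

Firstly, we prove that using the stored threshold can make IEQ-PDMM diverge, however strongly it is averaged. For the averaged algorithm the criterion is exact: it solves all strongly convex quadratic programs if and only if no message is delivered to an inactive node. When one node is active at a time, buffering has a similar criterion: it solves all such programs if and only if no message is lost.

Secondly, we give a scheme with one minimisation per activation that retains the guarantees of [1] under both asynchrony and losses. The propositions of [1] are not contradicted, since they concern up-to-date thresholds.

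### C. Organisation of the paper

Section II gives background and Section III defines the update schemes. Section IV treats a fixed active set. Section V proves divergence and Section VI presents the remedy. Section VII contains an example that can be checked by hand, and Section VIII concludes.

## II. Background

### A. Notation and standard facts

The graph $G=(\mathcal V,\mathcal E)$ is connected, $\mathcal E_{\rm d}$ is its set of directed edges, and $\mathcal N_i$ is the set of neighbours of $i$. Maxima of vectors are componentwise. Random iterates are written in capitals, and $\mathcal A_k$ is the history before iteration $k$. We use two standard facts.

**(F1)** Let $L_k,D_k\ge0$ be adapted, with $L_0$ deterministic and $\mathbb E(L_{k+1}|\mathcal A_k)\le L_k-D_k$. Then $L_k$ converges almost surely (a.s.), $\sum_k\mathbb E D_k\le L_0$, and $\Pr(\sup_kL_k\ge t)\le L_0/t$.

**(F2)** An order-preserving map on $\mathbb R^n$ that commutes with adding a constant to all entries is nonexpansive in the maximum norm [17].

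### B. The IEQ-PDMM operators

Let the $f_i$ be closed, proper and convex, and let $c>0$. Node $i$ holds $z_i=(z_{i|j})_{j\in\mathcal N_i}$. Define

$$
\begin{aligned}
x_i(z_i)&=\arg\min_{x}\Big(f_i(x)+\sum_{j\in\mathcal N_i}\big(z_{i|j}^TA_{ij}x+\tfrac c2\|A_{ij}x-\tfrac12b_{ij}\|^2\big)\Big),\\
S_i(z_i)_{i|j}&=z_{i|j}+2c\big(A_{ij}x_i(z_i)-\tfrac12b_{ij}\big).
\end{aligned}\tag{2}
$$

We assume that the minimiser exists and is unique for every $z_i$. It is then continuous in $z_i$ [18, Theorems 25.1 and 25.5]. Let $\Pi$ take the positive part on inequality rows and leave equality rows unchanged, and put

$$
R_M(y)_{j|i}=\Pi(y_{i|j}+y_{j|i})-y_{j|i},\qquad T=R_M\circ S.
$$

We assume that ${\rm fix}(T)\neq\emptyset$, and we use the following facts from [1]. The maps $S_i$ and $R_M$ are nonexpansive. If $z^*\in{\rm fix}(T)$, then $x^*=x(z^*)$ solves (1). If $\partial f$ is uniformly monotone with modulus $\phi$, where $f=\sum_if_i$, then with $y^*=S(z^*)$,

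$$
\|S(z)-y^*\|^2\le\|z-z^*\|^2-4c\,\phi(\|x(z)-x^*\|).\tag{3}
$$

Here $\phi$ is increasing and vanishes only at zero.

## III. Problem Setting

At iteration $k$ a set $\zeta^{(k)}\subseteq\mathcal V$ of nodes is active and a set $\eta^{(k)}\subseteq\mathcal E_{\rm d}$ of messages is delivered. Only active nodes send, so $(i,j)\in\eta^{(k)}$ implies $i\in\zeta^{(k)}$. The pairs $(\zeta^{(k)},\eta^{(k)})$ are i.i.d., and we write

$$
\pi_i=\Pr(i\in\zeta),\qquad q_{j|i}=\Pr((i,j)\in\eta)>0,\qquad s_{j|i}=\Pr(j\notin\zeta\,|\,(i,j)\in\eta).
$$

Fix an averaging constant $\alpha\in(0,1]$. Node $i$ *solves* by setting $x_i\leftarrow x_i(z_i)$ and $y_i\leftarrow S_i(z_i)$. Node $j$ *updates with* $(y',y'')$ by setting

$$
z_{j|i}\leftarrow(1-\alpha)z_{j|i}+\alpha\big(\Pi(y'+y'')-y''\big).\tag{4}
$$

The *exact scheme* applies (4) to a random set of directed edges, with $(y',y'')=(S(z)_{i|j},S(z)_{j|i})$. It converges a.s. for $\alpha<1$ [6], [7]. For $\alpha=1$ its primal iterates converge a.s. if $\partial f$ is uniformly monotone [1]. When the updated edges are the deliveries $\eta^{(k)}$, each delivery changes $z_j$ and so forces a new minimisation at node $j$.

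The following schemes need one minimisation per activation.

* **Stored-value scheme (SV).** The active nodes solve. Then, for each $(i,j)\in\eta^{(k)}$, node $j$ updates with $(y_{i|j},y_{j|i})$. This is [1, Algorithm 2] read literally, with averaging and losses allowed.
* **Buffered scheme (BF).** Node $j$ keeps the last message $\bar y_{i|j}$ received from each neighbour. Each active node $j$ updates every $z_{j|i}$ with $(\bar y_{i|j},y_{j|i})$ and solves. Then $\bar y_{i|j}\leftarrow y_{i|j}$ for $(i,j)\in\eta^{(k)}$.

Initially $x=x(z^{(0)})$ and $y=\bar y=S(z^{(0)})$. The primal iterate $X^{(k)}$ collects the most recently computed $x_i$.

If all $s_{j|i}$ vanish, SV is an exact scheme. If no message is lost, BF maintains $\bar y=y=S(z)$ and is an exact scheme as well.

## IV. Convergence for a Fixed Active Set

Let $z^*\in{\rm fix}(T)$. Let $\mathcal I$ be a set of inequality rows such that $y^*_{i|j}+y^*_{j|i}$ is nonpositive on $\mathcal I$ and nonnegative on the other inequality rows. Let $\mathcal J$ contain all rows outside $\mathcal I$. We *freeze* a scheme by replacing $\Pi(y'+y'')-y''$ in (4) by $-y''$ on $\mathcal I$ and by $y'$ on $\mathcal J$.

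**Proposition 1.** *Let $\partial f$ be uniformly monotone. For frozen SV and frozen BF, $X^{(k)}\to x^*$ a.s. for every $z^{(0)}$. If $y^*_{i|j}+y^*_{j|i}\ne0$ on every inequality row, then SV itself satisfies $X^{(k)}\to x^*$ with probability at least $1-O(\|z^{(0)}-z^*\|^2)$.*

*Proof.* Write $\tilde z=z-z^*$, $\tilde y=y-y^*$ and $\hat y=S(z)-y^*$. A subscript $\mathcal I$ or $\mathcal J$ restricts a norm to those rows. For SV, put

$$
L=\sum_{(i,j)\in\mathcal E_{\rm d}}\Big(\frac{\|\tilde z_{j|i}\|^2}{\alpha q_{j|i}}+\frac{s_{j|i}}{\pi_j}\|\tilde y_{j|i}\|_{\mathcal I}^2\Big).
$$

By convexity, the expected increment of the first term is at most

$$
\|\hat y_{i|j}\|^2_{\mathcal J}+(1-s_{j|i})\|\hat y_{j|i}\|^2_{\mathcal I}+s_{j|i}\|\tilde y_{j|i}\|^2_{\mathcal I}-\|\tilde z_{j|i}\|^2 .
$$

That of the second term is $s_{j|i}(\|\hat y_{j|i}\|^2_{\mathcal I}-\|\tilde y_{j|i}\|^2_{\mathcal I})$. The total is at most $\|\hat y\|^2-\|\tilde z\|^2$.

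For BF we have $\tilde y=\hat y$, and we put

$$
L=\sum_j\frac{\|\tilde z_j\|^2}{\alpha\pi_j}-\sum_j\frac{\|\tilde y_j\|^2_{\mathcal J}}{\pi_j}+\sum_{(i,j)\in\mathcal E_{\rm d}}\frac{\|\bar y_{i|j}-y^*_{i|j}\|_{\mathcal J}^2}{q_{j|i}}\ \ge 0 .
$$

Let $y^+_j$ be the value that node $j$ computes if it is active next. The expected increment of the first sum is at most $\|\bar y-y^*\|_{\mathcal J}^2+\|\tilde y\|_{\mathcal I}^2-\|\tilde z\|^2$. The other two sums contribute $\|\tilde y\|^2_{\mathcal J}-\|y^+-y^*\|^2_{\mathcal J}$ and $\|y^+-y^*\|^2_{\mathcal J}-\|\bar y-y^*\|_{\mathcal J}^2$. The total is again at most $\|\hat y\|^2-\|\tilde z\|^2$.

In both cases (3) and (F1) give $x(Z^{(k)})\to x^*$ a.s. Every node is active infinitely often, so $X^{(k)}\to x^*$.

Finally, let $2\delta$ be the least value of $|y^*_{i|j}+y^*_{j|i}|$ over the inequality rows. If frozen SV has $\sup_kL_k<\delta^2$, then $\|\tilde z\|<\delta$ at all times. Every stored $y_i$ then stays within distance $\delta$ of $y_i^*$, so SV and frozen SV coincide. By (F1) this event has probability at least $1-L_0/\delta^2$. ∎

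## V. Divergence Caused by Switching

Fix an edge, and call its end nodes 1 and 2. A *double delivery* is an iteration in which both $(1,2)$ and $(2,1)$ belong to $\eta^{(k)}$. It cannot occur when one node is active at a time.

**Proposition 2.** *Let $G$, the distribution of $(\zeta,\eta)$, $c>0$ and $\alpha\in(0,1]$ be given. Consider either*

1. *SV, where $s_{1|2}+s_{2|1}>0$, and where $\alpha<1$ or double deliveries have probability zero; or*
2. *BF, where $q_{2|1}+q_{1|2}<\pi_1+\pi_2$ (the edge loses messages), and where double deliveries have probability zero.*

*Then there is a problem (1) with strongly convex quadratic costs, linearly independent constraints and exactly one inequality row, for which the iterates started at $z^{(0)}=0$ satisfy*

$$
\liminf_{k\to\infty}\frac1k\log\|X^{(k)}\|>0\quad\text{a.s.}
$$

Together with the last paragraph of Section III, this gives exact criteria.

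**Corollary 1.** *For $\alpha<1$, SV has a.s. primal convergence on all feasible strongly convex quadratic programs if and only if all $s_{j|i}$ vanish. If one node is active at a time and $\alpha\in(0,1]$, then SV never has this property, and BF has it if and only if no message is lost.*

The proof builds a problem on which the iterates rotate slowly around a fixed point. Outdated values make the speed of one coordinate depend on whether the inequality is active. By placing the switching line suitably, we make every revolution increase the amplitude.

In the rest of this section $\{i,j\}=\{1,2\}$, $q_j=q_{j|i}$, $s_j=s_{j|i}$, $\epsilon_1=1$ and $\epsilon_2=-1$.

### A. A scalar model

The model has four real entries $(w_1,w_2,\bar w_1,\bar w_2)$ and follows the timing of the scheme.

* In SV, first $\bar w_i\leftarrow w_i$ for active $i$. Then each receiving node $j$ is updated, using $(\hat w_j,\hat w_i)=(\bar w_j,w_i)$.
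* In BF, each active node $j$ is updated, using $(\hat w_j,\hat w_i)=(w_j,\bar w_i)$. Then $\bar w_j\leftarrow w_j$ if its message is delivered.

We first consider updates of the form

$$
w_j\leftarrow(1-\alpha)w_j+\alpha\big((1-g)\hat w_j+g\hat w_i+e\big),\tag{5}
$$

where $g\in[\frac12,1]$ and $e$ may change from update to update.

Group consecutive single deliveries that have the same direction, and put each double delivery in a group of its own. A *phase* runs from the first iteration of a group until just before the next group. The first phase starts at $k=0$. A *round* consists of phases $2n-1$ and $2n$. In every round, both nodes are updated and both barred entries are overwritten.

**Lemma 1.** *There is a $\beta\in(0,1)$, depending only on $\alpha$, with the following property. Suppose that the four entries lie in an interval $I$ at the start of a round, and that $|e|\le\varepsilon$ in all updates of the round so far. Then the entries are within $8\varepsilon$ of $I$. At the end of the round they lie in an interval of length $(1-\beta)|I|+16\varepsilon$.*

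*Proof.* For given values of $g$ the recursion is linear. Each entry is a convex combination of the initial entries plus a response to the terms $e$.

Consider the response generated within one phase, starting from zero. In a phase with a double delivery it is at most $\varepsilon$. Otherwise, let $i$ be the sender in the phase. In SV we have $w_i=\bar w_i=0$, and induction gives $|w_j|,|\bar w_j|\le2\varepsilon$. In BF we have $\bar w_j=0$, and induction gives $|w_i|,|\bar w_i|\le2\varepsilon$ and $|w_j|\le4\varepsilon$. Convex combinations do not increase these bounds, so the response in a round is at most $8\varepsilon$.

It remains to find one initial entry whose weight in all four final entries is at least $\beta$. Label the nodes so that $i$ delivers a message in the first phase and $j$ delivers one in the first iteration of the second phase.

In SV, take the initial $w_i$. At the end of the first phase its weight in $w_j$ is at least $\alpha/2$. Its weight in $w_i$ and $\bar w_i$ is $1$, or at least $1-\alpha$ after a double delivery. The second phase begins by copying $w_j$ to $\bar w_j$.

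In BF, take the initial $\bar w_j$, which is unchanged during the first phase. At the end of that phase its weight in $w_i$ and $\bar w_i$ is at least $\alpha/2$. The next iteration gives it weight at least $\alpha^2/4$ in $w_j$ and $\bar w_j$.

A lower bound that holds for all four entries persists. We can therefore take $\beta=\min(\alpha^2/4,1-\alpha)$ for $\alpha<1$, and $\beta=1/4$ for $\alpha=1$. ∎

Next, for $F\in\mathbb R$, consider the update

$$
w_j\leftarrow(1-\alpha)w_j+\alpha\big(\hat w_j+\epsilon_j\,h(\hat w_2-\hat w_1)+F\big).\tag{6}
$$

Here $h$ is either linear, $h(t)=gt$, or equal to

$$
h_\sigma(t)=\max\big(t,\tfrac12(t-\sigma)\big),\qquad\sigma\in\mathbb R .
$$

Since the slopes of $h$ lie in $[\frac12,1]$, every iteration of (6) satisfies the hypotheses of (F2). Let $W^{(k)}$ be the value of $w_1$ after $k$ iterations from the zero state, and put $K_0=32/\beta$.

**Lemma 2.** *(a) For $h(t)=gt$ we have $|\mathbb EW^{(k)}-k\,m(g)F|\le K_0|F|$, where*

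$$
\frac2{m(g)}=\begin{cases}\displaystyle\sum_{j=1,2}\Big(\frac1{\alpha q_j}+(1-g)\frac{s_j}{\pi_j}\Big)&\text{for SV},\\[2ex] \displaystyle\sum_{j=1,2}\Big(\frac1{\alpha \pi_j}+g\Big(\frac1{q_j}-\frac1{\pi_j}\Big)\Big)&\text{for BF}.\end{cases}\tag{7}
$$

*In particular, $m_1=m(1)$ and $m_0=m(\frac12)$ are positive and distinct.*

*(b) For $h=h_\sigma$ we have $|\mathbb EW^{(k)}-k\,v(F,\sigma)|\le K_0(|F|+|\sigma|)$. The function $v$ is Lipschitz and positively homogeneous, it satisfies $Fv(F,\sigma)\ge0$, and*

$$
v(F,\sigma)=m_1F\ \text{ if }\sigma\ge K_0|F|,\qquad v(F,\sigma)=m_0F\ \text{ if }\sigma\le-K_0|F|.\tag{8}
$$

*Proof.* We have $h_0(t)\in\{t,t/2\}$ and $|h_\sigma-h_0|\le|\sigma|/2$. Hence (6) is of the form (5), with $\varepsilon=|F|$ in (a) and $\varepsilon=|F|+|\sigma|$ in (b). By Lemma 1 the four entries never differ by more than $16\varepsilon/\beta+16\varepsilon\le K_0\varepsilon$.

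By (F2), replacing all entries at time $k$ by $W^{(k)}$ changes later values by at most $K_0\varepsilon$. Thus

$$
|\mathbb EW^{(k+l)}-\mathbb EW^{(k)}-\mathbb EW^{(l)}|\le K_0\varepsilon .
$$

Fekete's lemma, applied to $K_0\varepsilon\pm\mathbb EW^{(k)}$, shows that $v=\lim_k\mathbb EW^{(k)}/k$ exists and that $|\mathbb EW^{(k)}-kv|\le K_0\varepsilon$. By (F2), the speed $v$ is the same for every initial state.

(a) Let $\delta_j^{(k)}=\mathbb E(w_j^{(k+1)}-w_j^{(k)})$ and $\ell_j^{(k)}=\mathbb E(w_j^{(k)}-\bar w_j^{(k)})$. The time averages of $\delta_j^{(k)}$ tend to $v$, and $\ell^{(k)}_j$ is bounded. The state at time $k$ is independent of $(\zeta^{(k)},\eta^{(k)})$. For SV this gives

$$
\frac{\delta_j^{(k)}}{\alpha q_j}=F+g\,\mathbb E(w_i^{(k)}-w_j^{(k)})-(1-g)s_j\ell_j^{(k)},\qquad \ell_j^{(k+1)}=(1-\pi_j)\ell_j^{(k)}+\delta_j^{(k)} .
$$

For BF it gives

$$
\frac{\delta_j^{(k)}}{\alpha\pi_j}=F+g\,\mathbb E(w_i^{(k)}-w_j^{(k)})-g\ell_i^{(k)},\qquad \ell_j^{(k+1)}=(1-q_i)\ell_j^{(k)}+\Big(1-\frac{q_i}{\pi_j}\Big)\delta_j^{(k)} .
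$$

The time average of $\ell_j^{(k)}$ therefore tends to $v/\pi_j$ for SV and to $v(1/q_i-1/\pi_j)$ for BF. Summing the left-hand equations over $j$ and averaging over time yields (7). The hypotheses of Proposition 2 ensure that (7) depends on $g$.

(b) Positive homogeneity is inherited from (6). A change of $(F,\sigma)$ changes each update by at most $|\Delta F|+|\Delta\sigma|$, so $v$ is Lipschitz by (F2). Order preservation makes $v$ nondecreasing in $F$. For $F=0$, a state with $\bar w=w$ and $h_\sigma(w_2-w_1)=0$ is stationary. Hence $v(0,\sigma)=0$ and $Fv\ge0$.

The linear models started at zero satisfy $|\hat w_2-\hat w_1|\le K_0|F|$. If $\sigma\ge K_0|F|$, the trajectory with $g=1$ also solves (6) for $h_\sigma$, because $h_\sigma(t)=t$ for $t\ge-\sigma$. If $\sigma\le-K_0|F|$, the same holds for the trajectory with $g=\frac12$ after $\sigma$ is added to $w_2$ and $\bar w_2$. This proves (8). ∎

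### B. An unstable planar flow

For $\omega=(w,p)\in\mathbb R^2$, define

$$
\Phi(\omega)=\big(v(p,\,a_1w+a_2p),\ -m_1w\big).
$$

**Lemma 3.** *There are $a_1,a_2\in\mathbb R$, $\gamma>0$ and a $2\pi$-periodic function $\psi$ with Lipschitz derivative such that the function*

$$
V(\omega)=\log\rho+\psi(\chi),\qquad\omega=\rho(\sin\chi,\cos\chi),
$$

*satisfies $\nabla V(\omega)^T\Phi(\omega)=\gamma$ for all $\omega\neq0$.*

*Proof.* Take $a_1=a$ and $a_2=-a\tau_0$, where $\tau_0\neq0$ and $a>K_0/|\tau_0|$. Along the flow $\dot\omega=\Phi(\omega)$ we have $\frac{d}{dt}\log\rho=A(\chi)$ and $\dot\chi=B(\chi)$, with $A$ and $B$ Lipschitz. Moreover,

$$
\rho^2B=p\,v(p,a_1w+a_2p)+m_1w^2>0,
$$

where (8) gives positivity at $w=0$. The increase of $\log\rho$ over one revolution is $\Gamma=\int_0^{2\pi}A/B\,d\chi$. If $\Gamma>0$, the choices $\gamma=\Gamma/\int_0^{2\pi}B^{-1}d\chi$ and $\psi'=(\gamma-A)/B$ prove the lemma.

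To compute $\Gamma$, put $M_+(s)=v(1,s)$ and $M_-(s)=-v(-1,-s)$. These functions are continuous and nonnegative. For $|s|\ge K_0$, one of them equals $m_0$ and the other equals $m_1$. On each half-plane $\pm p>0$, the ratio $\tau=w/p$ increases from $-\infty$ to $\infty$, and

$$
\frac{d\log|p|}{d\tau}=-\frac{m_1\tau}{M_\pm(a(\tau-\tau_0))+m_1\tau^2}.
$$

Since $\rho=|p|\sqrt{1+\tau^2}$, the increments of $\log\rho$ and $\log|p|$ agree on symmetric intervals of $\tau$. Odd functions integrate to zero on such intervals. With

$$
\Theta(s,t)=\frac1{M_+(s)+t}+\frac1{M_-(s)+t}-\frac1{m_0+t}-\frac1{m_1+t},
$$

which vanishes for $|s|\ge K_0$, we therefore have

$$
\Gamma=-\int_{\mathbb R}m_1\tau\,\Theta\big(a(\tau-\tau_0),m_1\tau^2\big)\,d\tau .
$$

Substituting $s=a(\tau-\tau_0)$ gives

$$
\lim_{a\to\infty}a\Gamma=-m_1\tau_0\Psi(m_1\tau_0^2),\qquad\Psi(t)=\int_{-K_0}^{K_0}\Theta(s,t)\,ds .\tag{9}
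$$

Suppose that $\Psi$ vanishes on $(0,\infty)$. Expanding in powers of $1/t$ then shows that

$$
\int_{-K_0}^{K_0}\big(P(M_+)+P(M_-)-P(m_0)-P(m_1)\big)\,ds=0
$$

for every polynomial $P$. The choice $P(x)=(x-m_0)^2(x-m_1)^2$ forces $M_+(s)\in\{m_0,m_1\}$ for all $s$. This is impossible, because $M_+$ passes continuously from $m_0$ to $m_1\ne m_0$.

Hence the limit in (9) is nonzero for some $\tau_0$. It is odd in $\tau_0$, so we can make it positive. Then $\Gamma>0$ for large $a$. ∎

### C. Proof of Proposition 2

*Step 1: the problem.* Give every other edge two private scalar variables, one at each end, with costs $t^2/2$ and the constraint that their sum is zero. These variables decouple from the rest and can be ignored.

On the chosen edge let $x_1,x_2\in\mathbb R^3$. Require that the first and third entries of $x_1+x_2$ vanish and that the second is nonpositive. In the orthonormal basis

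$$
u_w=\tfrac1{\sqrt2}(1,1,0)^T,\qquad u_r=\tfrac1{\sqrt2}(-1,1,0)^T,\qquad u_p=(0,0,1)^T,
$$

the projection is

$$
\Pi(tu_w+\sigma u_r+t'u_p)=h_\sigma(t)u_w+(\sigma+h_\sigma(t)-t)u_r+t'u_p .\tag{10}
$$

With $a_1,a_2$ from Lemma 3 and $l_i=\frac12(\epsilon_ia_1u_w+a_2u_p)$, define the symmetric matrices

$$
\begin{aligned}
B_i&=-\epsilon_i(u_wu_p^T+u_pu_w^T)+u_rl_i^T+l_iu_r^T,\\
S_i&=(1-\kappa\theta^2)\,(u_pu_p^T-u_wu_w^T+\theta B_i).
\end{aligned}
$$

Since $u_p^TB_iu_p=u_w^TB_iu_w=0$, the perturbation $\theta B_i$ moves the simple eigenvalues $\pm1$ by only $O(\theta^2)$. We can thus fix $\kappa$ so that $\|S_i\|<1$ for all small $\theta>0$. Put

$$
f_i(x)=\tfrac c2x^TH_ix+u_p^Tx,\qquad H_i=(I+S_i)(I-S_i)^{-1}\succ0 .
$$

The linear terms cancel on the feasible set, so the solution is $x^*=0$.

Now add $u_p$ to all $z$, $y$ and $\bar y$ variables. This leaves (4) unchanged, because the third row is an equality. In the shifted variables, (2) reads

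$$
y_i=S_iz_i,\qquad x_i=-\frac1{2c}(I-S_i)z_i,
$$

and the initial state is $z_1=z_2=u_p$.

*Step 2: the updates in coordinates.* Write $z_i=\epsilon_iw_iu_w+p_iu_p+r_iu_r$. Let $\bar z_i$ be the value of $z_i$ that produced the stored $y_i$ in SV, or the buffered message in BF. Bars and hats have the same meaning as in the scalar model. Put $\omega=(w_1,p_1)$, $\rho=\|\omega\|$ and $\sigma=a_1w_1+a_2p_1$. Consider the following condition.

**(C)** *The four $w$ entries differ by $O(\theta\rho)$, as do the four $p$ entries, and the four $r$ entries are $O(\theta\rho)$.*

Under (C),

$$
S_i\hat z_i=-\epsilon_i(\hat w_i+\theta p_1)u_w+(\hat p_i-\theta w_1)u_p+\tfrac12\theta\sigma u_r+O(\theta^2\rho).
$$

By (10), and with $t=\hat w_2-\hat w_1$, update (4) becomes

$$
\begin{aligned}
w_j&\leftarrow(1-\alpha)w_j+\alpha\big(\hat w_j+\epsilon_jh_{\theta\sigma}(t)+\theta p_1+O(\theta^2\rho)\big),\\
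p_j&\leftarrow(1-\alpha)p_j+\alpha\big(\hat p_i-\theta w_1+O(\theta^2\rho)\big),\\
r_j&\leftarrow(1-\alpha)r_j+\alpha\big(\tfrac12\theta\sigma+h_{\theta\sigma}(t)-t+O(\theta^2\rho)\big).
\end{aligned}\tag{11}
$$

*Step 3: condition (C) always holds.* Put $C_0=1+|a_1|+|a_2|$, $K=64C_0/\beta$ and $K'=2(K+32C_0)$. Let $\rho_*$ be the value of $\rho$ at the start of a round. We claim that at this time

* the ranges of the $w$ entries and of the $p$ entries have length at most $K\theta\rho_*$;
* $|r_j|\le K'\theta\rho_*$ and $|\bar r_j|\le2K'\theta\rho_*$.

The claim holds initially. Suppose that it holds at the start of a round, and put $\varepsilon=2C_0\theta\rho_*$. We argue by induction over the updates in the round.

If all $w$ and $p$ updates so far have had the form (5) with $|e|\le\varepsilon$, then Lemma 1 bounds both ranges by $(K+32C_0)\theta\rho_*$. It also gives $\rho=\rho_*(1+O(\theta))$. Together with the bounds on the $r$ entries, this shows that (11) applies to the next update. Its first two lines have the form (5) with

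$$
|e|\le C_0\theta\rho_*+O(\theta^2\rho_*)\le\varepsilon
$$

for small $\theta$. In its third line, the term multiplied by $\alpha$ has modulus at most

$$
\theta|\sigma|+\tfrac12|t|+O(\theta^2\rho_*)\le\tfrac12K'\theta\rho_* ,
$$

so the bounds on the $r$ entries persist.

At the end of the round, Lemma 1 bounds the ranges by $(1-\beta/2)K\theta\rho_*$. Both nodes have been updated, so $|r_j|\le(1-\alpha/2)K'\theta\rho_*$. Both barred entries have been overwritten, so $|\bar r_j|\le K'\theta\rho_*$. These margins absorb the factor $1+O(\theta)$ by which $\rho$ has changed, and the claim follows for the next round. Hence (C) holds at all times, with constants independent of $\theta$ and of the realisation.

*Step 4: growth.* Consider $N$ iterations starting at time $k$, where $N\theta$ is small. By (11), the change $\Delta\omega$ over these iterations is $O(N\theta\rho)$. Freezing the forcing terms $\theta p_1$, $-\theta w_1$ and $\theta\sigma$ at their values at time $k$ therefore adds an error $O(N\theta^2\rho)$ to each update.

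Without the errors, the $w$ recursion is model (6) with $h_{\theta\sigma}$ and $F=\theta p_1$. The $p$ recursion is model (6) with $h(t)=t$ and $F=-\theta w_1$. By (C), both start within $O(\theta\rho)$ of a constant vector. By (F2) the errors accumulate at most additively, so Lemma 2 gives

$$
\mathbb E(\Delta\omega\,|\,\mathcal A_k)=N\theta\,\Phi(\omega)+O\big((\theta+N^2\theta^2)\rho\big).
$$

The gradient of $V$ is homogeneous of degree $-1$ and locally Lipschitz. Hence Lemma 3 gives

$$
\mathbb E(\Delta V\,|\,\mathcal A_k)=N\theta\gamma+O(\theta+N^2\theta^2),\qquad|\Delta V|=O(N\theta),\tag{12}
$$

with constants independent of $N$ and $\theta$.

Choose $N$ large, and then $\theta$ small, so that the conditional mean in (12) is at least $N\theta\gamma/2$. The strong law for bounded martingale differences, applied to consecutive blocks of $N$ iterations, yields

$$
\liminf_{k\to\infty}\frac1k\log\rho^{(k)}\ge\frac{\theta\gamma}{2}\quad\text{a.s.}
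$$

Finally, $X_1^{(k)}$ is the image of $z_1$ or $\bar z_1$ under the invertible matrix $-(I-S_1)/(2c)$. By (C), its norm is at least a constant times $\rho^{(k)}$. ∎

**Remark 1.** In this problem $y_{1|2}^*+y_{2|1}^*=0$ on the inequality row. By Proposition 1, the iteration converges if either branch of the maximum is used permanently. The divergence is thus due to switching alone.

**Remark 2.** Degeneracy of the solution is not needed for divergence with high probability. Replace the right-hand side of the inequality by $b_0>0$, so that it is strictly inactive at $x^*=0$. This adds a constant vector of norm at most $cb_0$ to each $S_iz_i$. The proof tolerates any additional error of size $\theta^2\rho$ in $S_i\hat z_i$, so with $N$ and $\theta$ chosen accordingly, (12) holds while $\rho\ge2cb_0/\theta^2$. By the Azuma–Hoeffding inequality and a union bound, the probability that $\rho$ ever falls from $1$ to this level tends to zero with $b_0$. The local statement in Proposition 1 therefore cannot be made global.

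## VI. Transmitting Before Solving

In SV and BF, one argument of (4) is up to date and the other is not. The exact scheme removes this asymmetry by refreshing both. The following scheme refreshes neither.

> **Algorithm 1** (transmit-first IEQ-PDMM). Initialise $z^{(0)}$ and $y^{(0)}=S(z^{(0)})$. For $k=0,1,\ldots$:
>
> 1. Each active node $i$ sends its stored $y^{(k)}_{i|j}$ to each $j\in\mathcal N_i$.
> 2. For $(i,j)\in\eta^{(k)}$, node $j$ applies (4) with $(y^{(k)}_{i|j},y^{(k)}_{j|i})$.
> 3. Each active node $i$ sets $x_i^{(k+1)}=x_i(z_i^{(k)})$ and $y_i^{(k+1)}=S_i(z_i^{(k)})$.
>
> All other variables keep their values.

When one node is active at a time, this is SV with the solving and transmitting steps interchanged.

**Proposition 3.** *Let $z^*\in{\rm fix}(T)$, and let $L_0$ be the initial value of*

$$
L=\sum_{(i,j)\in\mathcal E_{\rm d}}\frac{\|z_{j|i}-z^*_{j|i}\|^2}{\alpha q_{j|i}}+\sum_{i\in\mathcal V}\frac{\|y_i-y_i^*\|^2}{\pi_i}.
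$$

*For every distribution of $(\zeta,\eta)$ as in Section III, Algorithm 1 has the following properties.*

*(a) If $\alpha\in(0,1]$ and $\partial f$ is uniformly monotone, then $X^{(k)}\to x^*$ a.s., and*

$$
\sum_k\mathbb E\,\phi(\|x(Z^{(k)})-x^*\|)\le\frac{L_0}{4c}.
$$

*(b) If $\alpha<1$, then $\sum_k\mathbb E\|T(Z^{(k)})-Z^{(k)}\|^2<\infty$. Moreover, $Z^{(k)}$ converges a.s. to a fixed point of $T$, and $X^{(k)}$ converges a.s. to a solution of (1).*

*Proof.* Algorithm 1 updates random blocks of the map $(z,y)\mapsto(R_M(y),S(z))$, with averaging on the $z$ blocks only. Hence

$$
\begin{aligned}
\mathbb E(L_{k+1}|\mathcal A_k)-L_k={}&\big(\|R_M(Y^{(k)})-z^*\|^2-\|Y^{(k)}-y^*\|^2\big)\\
&+\big(\|S(Z^{(k)})-y^*\|^2-\|Z^{(k)}-z^*\|^2\big)\\
&-(1-\alpha)\|R_M(Y^{(k)})-Z^{(k)}\|^2 .
\end{aligned}
$$

Both brackets are nonpositive. Part (a) follows from (3) and (F1), as in Proposition 1.

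For (b), (F1) gives $\sum_k\mathbb E\|R_M(Y^{(k)})-Z^{(k)}\|^2<\infty$. The sequence $d_k=(\mathbb E\|Z^{(k+1)}-Z^{(k)}\|^2)^{1/2}$ is therefore square summable.

Put $e_{i,k}=(\mathbb E\|Y_i^{(k)}-S_i(Z_i^{(k)})\|^2)^{1/2}$. Since $S_i$ is nonexpansive and $\zeta^{(k)}$ is independent of the past,

$$
e_{i,k+1}\le\sqrt{1-\pi_i}\;e_{i,k}+d_k .
$$

Thus $(e_{i,k})_k$ is square summable too. The first assertion now follows from

$$
\|T(z)-z\|\le\|S(z)-y\|+\|R_M(y)-z\| .
$$

By (F1), a.s. $L_k$ converges for all $z^*$ in a countable dense subset of ${\rm fix}(T)$. Since $\sqrt L$ is Lipschitz in $z^*$, it then converges for every $z^*\in{\rm fix}(T)$. The iterates are bounded, and a.s. $T(Z^{(k)})-Z^{(k)}\to0$ and $Y^{(k)}-S(Z^{(k)})\to0$. So $(Z^{(k)},Y^{(k)})$ has a cluster point $(z^\infty,S(z^\infty))$ with $z^\infty\in{\rm fix}(T)$. For $z^*=z^\infty$ the limit of $L_k$ must be zero. Continuity of $x(\cdot)$ gives the primal convergence. ∎

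**Remark 3.** If all $q_{j|i}$ equal $q$, then $L_0\le2\|z^{(0)}-z^*\|^2/(\alpha q)$. For $\alpha=1$ the bound in (a) is then at most twice the one obtained in [1] for the exact scheme. An activation of node $i$, on the other hand, costs one minimisation instead of up to $|\mathcal N_i|$.

## VII. An Explicit Example

The problems of Section V are badly conditioned, and their parameters come from an existence argument. For $\alpha=1$, SV already fails on an explicit problem that has only inequality constraints.

Let $e_n$, with $n$ taken modulo 3, be the standard basis of $\mathbb R^3$. Put $E=\frac13\mathbf 1\mathbf 1^T$ and $Q=I-E$, and define the skew-symmetric matrix $J$ by $Je_n=e_{n+1}-e_{n+2}$. Then $J^2=-3Q$. On two nodes, consider

$$
\text{minimise }\ \tfrac c2x_1^TH_1x_1+\tfrac c2x_2^TH_2x_2\quad\text{subject to }\ x_1+x_2\preceq0,
$$

where $x_i\in\mathbb R^6$ and

$$
H_i=\begin{pmatrix}11Q+E&6E+4\epsilon_i(Q+2J)\\6E+4\epsilon_i(Q-2J)&19Q+37E\end{pmatrix}.
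$$

The eigenvalues of $H_i$ are $15\pm4\sqrt{14}$ and $19\pm6\sqrt{10}$. Hence $H_i\succ0$, its condition number is below $1500$, and $x^*=0$. The node maps $S_i=(H_i-I)(H_i+I)^{-1}$ are

$$
S_i=\frac14\begin{pmatrix}-Q&\epsilon_i(Q+2J)\\\epsilon_i(Q-2J)&Q\end{pmatrix}+\frac1{10}\begin{pmatrix}-9E&3E\\3E&9E\end{pmatrix}.
$$

Define the sequences, of period six,

$$
\mathsf y_n=\begin{pmatrix}e_{n+1}-e_n\\\mathbf 1-2(-1)^nQe_n\end{pmatrix},\qquad \mathsf z_n=\begin{pmatrix}\mathbf 1-2e_n\\\mathbf 1-2(-1)^nQe_n\end{pmatrix}.
$$

Comparing entries shows that $\mathsf z_n=\max(\mathsf y_n,-\mathsf y_{n-1})$. Using $(J-Q)e_n=2Qe_{n+1}$, we also find that $S_i\mathsf z_n=\mathsf y_{n+1}$ whenever $\epsilon_i=(-1)^n$.

Run SV without losses, one node at a time, from $z_1=\mathsf z_0$ and $z_2=\mathsf z_{-1}$. Let node 1 be active first. Activating the same node twice in a row changes nothing, so only the changes of node matter.

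After the $n$th change, the active node maps $\mathsf z_n$ to $\mathsf y_{n+1}$. The other node still stores $\mathsf y_n$, and so obtains $\mathsf z_{n+1}$. The computed primal variable is $(\mathsf y_{n+1}-\mathsf z_n)/(2c)$, and its first three entries are a cyclic shift of $(1,-2,0)/(2c)$. The iterates thus stay away from the solution for every activation sequence that starts with node 1. By Proposition 3, Algorithm 1 converges a.s. on the same problem.

## VIII. Conclusions

We have shown that the threshold in IEQ-PDMM makes the order of computing and transmitting decisive. Stored thresholds and buffered messages are harmless when the active set is fixed at that of the solution. When it switches, either can cause exponential divergence, and no problem-independent averaging constant prevents this. Transmitting before solving gives convergence for uniformly convex costs, and for general convex costs under averaging, with one minimisation per activation.

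Proposition 2 leaves open two cases in which double deliveries occur: SV with $\alpha=1$, and BF. Proposition 3 has no such restriction.
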